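# THE EXCESS OVER THE MINIMAX RISK IN THE COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Summary.** For $n$ simultaneous decisions between two known distributions, distinct and not disjoint, Hannan and Robbins [1] established two facts. For large $n$ there are decision functions whose risk nowhere exceeds the simple envelope $\phi$ by more than $\epsilon$; we call these *$\epsilon$-solutions*. Yet the simple minimax decision function, of constant risk $r=\max\phi$, is admissible. For $\epsilon<r$, every $\epsilon$-solution must therefore be worse than minimax somewhere. The present paper asks by how much, and at how many values of the number of 1's in the parameter vector.

If $\phi$ is differentiable where it is maximal, the least possible excess over $r$ is $\exp\{-n\Gamma(\epsilon)+o(n)\}$, where $\Gamma(\epsilon)$ is an explicit Kullback–Leibler number (Theorem 3). If $\phi$ falls away from its maximum at least like a power of the distance, there are $\epsilon$-solutions which are *strictly better than minimax at all but a bounded number of the $n+1$ counts*. For large $n$ the least number of exceptions is found up to a constant factor. It is of order $\epsilon^{-1/2}$ when the maximum is quadratic. For likelihood ratios bounded away from $0$ and $\infty$, the power condition is also necessary for boundedness (Theorem 4). The construction behind the first result extends to any simple standard of comparison in compact, continuous component problems with bounded loss which possess an asymptotic solution (Theorem 5).

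The excess is already present in the example of Robbins [2]. The regret bounds of Hannan and Van Ryzin [3] make it $O(n^{-1/2})$, or $O(n^{-1})$ under further conditions. Some exponential rate can be had from a preliminary test, so the difficulty lies in the exact exponent. Restrictions on the maximum risk go back to Hodges and Lehmann [4], and are applied to empirical Bayes estimation, with a fixed allowance, in [5]. The closest analogue known to us is due to Kapralov and Panigrahy [6]. For sequential prediction of directly observed bits, they trade regret against an exponentially small loss, optimally up to constant factors. We know of no earlier treatment of the second question.

**2. Statement and reduction of the problem.** Let $P_0,P_1$ be distinct, nondisjoint probability measures with densities $f_0,f_1$ relative to $\mu=P_0+P_1$. For $0\le p\le1$ let $P_p$ have density $f_p=pf_1+(1-p)f_0$. Note that $\min(p,1-p)\le f_p\le1$.

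The observations $x_1,\dots,x_n$ are independent, $x_i$ having distribution $P_{\theta_i}$, with $\boldsymbol\theta$ in $\Omega=\{0,1\}^n$. A decision function $\mathbf t$ decides "$\theta_i=1$" with probability $t_i(\mathbf x)$. A wrong decision costs $a>0$ if $\theta_i=1$ and $b>0$ if $\theta_i=0$. The risk $R(\mathbf t,\boldsymbol\theta)$ is the expected average loss. We put $M=\max(a,b)$ and $\bar\theta=n^{-1}\sum\theta_i$, and call $\mathbf t$ *simple* if $t_i(\mathbf x)=t(x_i)$. The least risk of a simple decision function at $\boldsymbol\theta$ is $\phi(\bar\theta)$, where

$$\phi(p)=\int\min[apf_1,\ b(1-p)f_0]\,d\mu .$$

By [1], Sections 5, 7 and 8, there is a simple $t^\circ$ of constant risk $r=\max\phi>0$. There is also an *asymptotic solution*, that is, a sequence $\mathbf t^*$ with $R(\mathbf t^*,\boldsymbol\theta)\le\phi(\bar\theta)+o(1)$ uniformly in $\boldsymbol\theta$.

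The *gain* of $\mathbf t$ is $D(\mathbf t,\boldsymbol\theta)=r-R(\mathbf t,\boldsymbol\theta)$, and its *excess* is $\max_{\boldsymbol\theta}R(\mathbf t,\boldsymbol\theta)-r$. The gain of a simple $t$ is an affine function $g_t(\bar\theta)$, and

$$\Psi(p)=r-\phi(p)=\max_t g_t(p).\tag{2.1}$$

Let $t_p$ attain this maximum. The function $\Psi$ is continuous, convex and nonnegative, with $\Psi(0)=\Psi(1)=r$. Its zeros form an interval $J=[p_-,p_+]\subset(0,1)$.

Let $\mathbf x^i$ denote $\mathbf x$ with $x_i$ deleted. For fixed $\mathbf x^i$, the function $x_i\mapsto t_i(\mathbf x)$ is a simple decision function, whose gain we write $g_i(p\mid\mathbf x^i)$. By independence,

$$D(\mathbf t,\boldsymbol\theta)=\frac1n\sum_i E_{\boldsymbol\theta}\,g_i(\theta_i\mid\mathbf x^i).\tag{2.2}$$

Let $D_k$ be the average gain over the $\boldsymbol\theta$ with $\sum\theta_i=k$, and put $\beta_k(p)=\binom nkp^k(1-p)^{n-k}$. Averaging (2.2) gives

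$$\sum_k\beta_k(p)D_k=\frac1n\sum_i\int g_i(p\mid\mathbf x^i)\,dP_p^{\,n-1}\le\Psi(p).\tag{2.3}$$

Let $s(p)$ be the point of $J$ nearest to $p$. For $0<s<1$ define

$$KL(p,s)=\int f_p\log\frac{f_p}{f_s}\,d\mu,\qquad K(p)=KL(p,s(p)),\qquad I(s)=\int\frac{(f_1-f_0)^2}{f_s}\,d\mu>0 .$$

The function $KL$ is continuous. By convexity, $K$ and $\Psi$ increase strictly as $p$ moves away from $J$. Since $f_\theta=f_s+(\theta-s)(f_1-f_0)$,

$$E_\theta\,\frac{f_1-f_0}{f_s}=(\theta-s)I(s),\qquad\theta=0,1.\tag{2.4}$$

The following conditions are assumed only where they are named.

*Condition I.* $\phi$ is differentiable at $p_-$ and $p_+$.

*Condition II.* $J$ is a single point $s$, and $\Psi(p)\ge A|p-s|^\gamma$ on $[0,1]$ for some $A>0$, $\gamma\ge1$.

Condition I holds if the likelihood ratio has no atom in $(0,\infty)$. Both hold if $\phi$ has a negative second derivative at a maximum point, as it does for $N(-1,1)$ against $N(1,1)$.

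**3. Lower bounds for the excess.** If $\mathbf t$ has excess at most $\delta$, then every $D_k\ge-\delta$. Hence (2.3) yields

$$\beta_k(s)D_k\le\delta,\qquad s\in J,\quad k=0,\dots,n.\tag{3.1}$$

We note also, from Stirling's formula and $\log y\le y-1$, that if $k/n\to p$,

$$\beta_k(s)\ge\exp\Big\{-n\frac{(p-s)^2}{s(1-s)}-o(n)\Big\}.\tag{3.2}$$

A sharper bound comes from a change of measure, as in Stein's lemma on testing and the constrained risk inequality of [7].

THEOREM 1. *Suppose that, along an infinite sequence of $n$, $\mathbf t$ has excess at most $e^{-cn}$, and $k/n\to p$ with $K(p)<c$. Then, with $s=s(p)$,*

$$\limsup D_k\le\lim_{\lambda\downarrow0}\lambda^{-1}\Psi(s+\lambda(p-s)).$$

*Under Condition I the right side is zero.*

PROOF. Averaging $\mathbf t$ over permutations of the components preserves each $D_k$ and does not increase the excess. We may thus take $\mathbf t$ invariant. Then $g(\cdot)=g_1(\cdot\mid\mathbf x^1)$ is symmetric in $\mathbf x^1$. With $Q_j=P_1^jP_0^{n-1-j}$,

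$$D_k=\frac kn\int g(1)\,dQ_{k-1}+\Big(1-\frac kn\Big)\int g(0)\,dQ_k,$$

a term with coefficient zero being omitted. The Lemma of [1], Section 6, states that $Q_k-Q_{k-1}\to0$ uniformly on symmetric sets when $k/n$ stays away from $0$ and $1$. Take $j=k$ if $p<1$ and $j=k-1$ if $p=1$. Since $|g|\le M$, we have in all cases

$$D_k=\int g(p)\,dQ_j+o(1).\tag{3.3}$$

Fix $\eta>0$, and let $Z$ be the symmetric set on which $g(s)<-\eta$. Since $g(s)\le\Psi(s)=0$ everywhere, (2.3) and Markov's inequality give $P_s^{n-1}(Z)\le e^{-cn}/\eta$.

Put $q=j/(n-1)$. The binomial $(n-1,q)$ distribution gives its mode $j$ probability at least $1/n$, so $Q_j\le nP_q^{n-1}$ on symmetric sets. Let $L=\sum_{l=2}^n\log(f_q/f_s)(x_l)$ and $K(p)<c'<c$. Then

$$Q_j(Z)\le Q_j(L>c'n)+ne^{c'n}e^{-cn}/\eta .$$

Under $Q_j$, the mean of $L$ is $(n-1)KL(q,s)$. Its variance is at most $(n-1)\int f_q\log^2(f_q/f_s)\,d\mu=O(n)$. Hence $Q_j(Z)\to0$.

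Outside $Z$, since $g$ is affine and $g\le\Psi$,

$$g(p)\le\lambda^{-1}\{\Psi(s+\lambda(p-s))+\eta\},\qquad0<\lambda<1.\tag{3.4}$$

Substitute in (3.3), and let $n\to\infty$, $\eta\to0$, $\lambda\to0$ in that order. ∎

Without Condition I the gain need not vanish. Let $a=b=1$, and let $P_\theta$ give mass $\frac12$ to $\theta$ and $\frac12$ to a third point $*$. Then $r=\frac14$ and $K(1)=\frac12\log2$. Put $y(0)=-3$ and $y(1)=y(*)=1$, so that $E_\theta y=2\theta-1$, and let

$$T_i=\frac n2\int_0^1\prod_{j\ne i}\frac{1+\tau y(x_j)}2\,d\tau .$$

Since $|1+\tau y|\le1+\tau$, we have $|T_i|\le1$. Decide $\theta_i=x_i$ if $x_i\ne*$, and otherwise decide 1 with probability $(1+T_i)/2$. The gain is

$$\frac1{4n}\sum_i(2\theta_i-1)E_{\boldsymbol\theta}T_i=\frac14\Big(\prod_i\theta_i-2^{-n}\Big).$$

Thus the excess is below $2^{-n}$, while the gain at $(1,\dots,1)$ tends to $r$.

**4. Two inequalities.** To attain the bound of Theorem 1, the losses from departing from $t^\circ$ must be offset by gains at every $\boldsymbol\theta$, including those at which departure is a rare event. The first lemma provides the offset. Sums of the form it treats occur in Hoeffding's representation [8] of unbiased estimators of zero, and are used for testing in [9]. The feature needed here is that the lower bound survives truncation of the integrand.

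LEMMA 1. *Let $\delta,\ell_1,\dots,\ell_n$ be positive numbers, and put*

$$\alpha_i=\int_0^1\min\Big[1,\ \delta\prod_{j\ne i}(1-\tau+\tau\ell_j)\Big]d\tau .\tag{4.1}$$

*Then $\sum_i(\ell_i-1)\alpha_i\ge-\delta$.*

PROOF. Write $u_j=1-\tau+\tau\ell_j$ and $L(\tau)=\delta\prod_ju_j$. If $\ell_i\ge1$, then $u_i\ge1$ and $\min[1,L/u_i]\ge\min[1,L]/u_i$. If $\ell_i\le1$, this inequality is reversed. In either case

$$(\ell_i-1)\min[1,L/u_i]\ge\min[1,L]\,(\ell_i-1)/u_i .$$

Since $\sum_i(\ell_i-1)/u_i=L'/L$, summation and integration give

$$\sum_i(\ell_i-1)\alpha_i\ge\int_\delta^{L(1)}\frac{\min[1,v]}v\,dv .$$

The integrand lies between 0 and 1, and $L(1)>0$. The integral is therefore at least $-\delta$. ∎

LEMMA 2. *Let $nS$ be a sum of at most $n$ independent variables, each confined to an interval of length $B>0$. If $ES\le y$, $\eta>0$ and $n\ge B^2/(2\eta^2)$, then*

$$\Pr[S>y+3\eta]\le2e^{-4n\eta^2/B^2}\Pr[S\ge y].$$

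PROOF. We may suppose the left side positive. There is then a $\lambda>0$ such that $S$ has mean $y+\eta$ under the measure tilted by $e^{\lambda S}$. Under every tilt the summands remain independent, so the variance of $S$ is at most $B^2/(4n)$. This variance is the derivative of the tilted mean, whence $\lambda\ge4n\eta/B^2$.

By Chebyshev's inequality the tilted probability of $y\le S\le y+2\eta$ is at least $\frac12$. Therefore

$$\Pr[S\ge y]\ge\tfrac12e^{-\lambda(y+2\eta)}Ee^{\lambda S},\qquad\Pr[S>y+3\eta]\le e^{-\lambda(y+3\eta)}Ee^{\lambda S},$$

and the lemma follows on division. ∎

**5. Nearly minimax decision functions.** Call a positive function $\ell(x)$ with bounded logarithm *profitable* if there are a simple $t$ and constants $\kappa,\kappa'>0$ such that

$$g_t(\theta)\ge\kappa(E_\theta\ell-1)+\kappa'\qquad\text{for every }\theta.\tag{5.1}$$

Fix profitable functions $\ell_1,\dots,\ell_m$, with corresponding $t^\nu,\kappa_\nu,\kappa'_\nu$. Fix also $c,\eta>0$ and an asymptotic solution $\mathbf t^*$. Put $\delta=e^{-cn}$ and

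$$S_{i\nu}=\frac1n\sum_{j\ne i}\log\ell_\nu(x_j),\qquad\Lambda(\boldsymbol\theta)=\max_\nu\frac1n\sum_jE_{\theta_j}\log\ell_\nu .$$

All estimates below are uniform in $i$ and $\boldsymbol\theta$.

Let $\alpha_{i\nu}$ be given by (4.1) for the numbers $\ell_\nu(x_1),\dots,\ell_\nu(x_n)$. It lies in $[0,1]$ and depends only on $\mathbf x^i$. Since $1-\tau+\tau\ell\ge\ell^\tau$, we have $\alpha_{i\nu}\ge\eta/(c+\eta)$ whenever $S_{i\nu}\ge c+\eta$. Define a preliminary decision function $\mathbf u$ by

$$u_i(\mathbf x)=t^\circ(x_i)+\frac1m\sum_\nu\alpha_{i\nu}\,[t^\nu(x_i)-t^\circ(x_i)].$$

By (2.2), (5.1) and the independence of $x_i$ and $\alpha_{i\nu}$,

$$D(\mathbf u,\boldsymbol\theta)\ge\frac1{mn}\sum_\nu E_{\boldsymbol\theta}\sum_i\alpha_{i\nu}\{\kappa_\nu(\ell_\nu(x_i)-1)+\kappa'_\nu\}.$$

Lemma 1 now gives, with positive constants $C_1,C_2$,

$$D(\mathbf u,\boldsymbol\theta)\ge-\frac{C_1\delta}n+C_2\Pi(\boldsymbol\theta),\qquad\Pi(\boldsymbol\theta)=\frac1n\sum_{i,\nu}\Pr[S_{i\nu}\ge c+\eta].\tag{5.2}$$

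The positive term will pay for a transition to $\mathbf t^*$. Let $\chi$ equal 0 up to $c+6\eta$, equal 1 from $c+7\eta$ on, and be linear between. Define

$$t_i=(1-V_i)u_i+V_it_i^*,\qquad V_i=\chi(\max_\nu S_{i\nu}).\tag{5.3}$$

Suppose first that $\Lambda(\boldsymbol\theta)\le c+2\eta$. For large $n$, every $ES_{i\nu}\le c+3\eta$. Lemma 2, with $y=c+3\eta$, shows that $n^{-1}\sum EV_i\le o(1)\Pi(\boldsymbol\theta)$. Hence for large $n$,

$$D(\mathbf t,\boldsymbol\theta)\ge D(\mathbf u,\boldsymbol\theta)-\frac Mn\sum_iEV_i\ge-\frac{C_1\delta}n\ge-\delta .$$

Suppose next that $\Lambda(\boldsymbol\theta)>c+2\eta$, and let $\nu$ attain the maximum in $\Lambda$. By Chebyshev's inequality $\Pi(\boldsymbol\theta)\ge1-o(1)$, so $D(\mathbf u,\boldsymbol\theta)\ge C_2-o(1)$. By (5.1) and $\ell-1\ge\log\ell$, the simple function $t^\nu$ has gain at least $\kappa'_\nu$ at $\boldsymbol\theta$. Therefore $D(\mathbf t^*,\boldsymbol\theta)\ge\kappa'_\nu-o(1)$. Since $\chi$ is Lipschitz, the constant $v=\chi(\Lambda(\boldsymbol\theta))$ satisfies $E|V_i-v|=O(n^{-1/2})$. Thus

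$$D(\mathbf t,\boldsymbol\theta)=(1-v)D(\mathbf u,\boldsymbol\theta)+vD(\mathbf t^*,\boldsymbol\theta)+O(n^{-1/2}),$$

which is positive for large $n$.

Finally, if $\Lambda(\boldsymbol\theta)\ge c+8\eta$, Hoeffding's inequality makes $\Pr[V_i\ne1]$ exponentially small. These three estimates establish

LEMMA 3. *There is a $\rho>0$ such that, for all large $n$, the decision function (5.3) has $D(\mathbf t,\boldsymbol\theta)\ge-e^{-cn}$ for every $\boldsymbol\theta$, and $R(\mathbf t,\boldsymbol\theta)\le R(\mathbf t^*,\boldsymbol\theta)+e^{-\rho n}$ whenever $\Lambda(\boldsymbol\theta)\ge c+8\eta$.*

It remains to choose the $\ell_\nu$. Let $c'>c$. If $K(1)\ge c'$, choose $p_1$ in $(p_+,1)$ with $c<K(p_1)<c'$. Then choose $s$ in $(p_+,p_1)$ so near $p_+$ that $KL(p_1,s)>c$, and put $\ell=f_{p_1}/f_s$. By (2.4),

$$E_\theta\ell-1=(p_1-s)I(s)(\theta-s).$$

The gain of $t_s$ is $\Psi(s)+\sigma(\theta-s)$ for some $\sigma$. Here $\sigma>0$, because this gain is positive at $s$ and nonpositive at $p_+$. Hence $\ell$ is profitable, with $\kappa'=\Psi(s)$.

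Since $\log\ell$ has the sign of $f_1-f_0$, the integral $\int\log\ell\,dP_p$ increases with $p$. It is therefore at least $KL(p_1,s)>c$ for all $p\ge p_1$. If $K(0)\ge c'$, choose a second function in the same way to the left of $J$. If neither case occurs, use $t^\circ$ itself. Lemma 3, with $\eta$ small, then gives

THEOREM 2. *Let $0<c<c'$, and let $\mathbf t^*$ be any asymptotic solution. There is a $\rho>0$ such that, for all large $n$, some decision function $\mathbf t$ satisfies*

$$R(\mathbf t,\boldsymbol\theta)\le r+e^{-cn}\quad\text{for every }\boldsymbol\theta,$$

$$R(\mathbf t,\boldsymbol\theta)\le R(\mathbf t^*,\boldsymbol\theta)+e^{-\rho n}\quad\text{whenever }K(\bar\theta)\ge c'.$$

Under Condition I, Theorems 1 and 2 give a sharp threshold for the gains $D_k$. An allowance of $e^{-cn}$ buys nothing in the limit where $K<c$, and buys the whole of $r-\phi$ where $K>c$.

For $0<\epsilon<r$, let $\delta_n(\epsilon)$ be the infimum of the excess over all $\epsilon$-solutions, and put

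$$\Gamma(\epsilon)=\min\{K(p):\phi(p)\le r-\epsilon\}>0 .$$

THEOREM 3. *(a) For $0<\epsilon<r$ we have $\limsup n^{-1}\log\delta_n(\epsilon)\le-\Gamma(\epsilon)$. Under Condition I,*

$$\lim n^{-1}\log\delta_n(\epsilon)=-\Gamma(\epsilon).$$

*(b) Let $\delta_n>0$. With or without Condition I, there is an asymptotic solution whose excess is at most $\delta_n$ for all large $n$ if and only if $\liminf n^{-1}\log\delta_n\ge0$.*

PROOF. Let $0<c<c'<\Gamma(\epsilon)$. On the compact set where $K\le c'$, the maximum of $\Psi$ is less than $\epsilon$. Hence, for some fixed $\epsilon'<\epsilon$ and all large $n$, the decision function of Theorem 2 is an $\epsilon'$-solution with excess at most $e^{-cn}$.

If $c>\Gamma(\epsilon)$, there is a $p$ with $\Psi(p)>\epsilon$ and $K(p)<c$. For $k/n\to p$, any $\epsilon$-solutions have $\liminf D_k\ge\Psi(p)-\epsilon>0$. Under Condition I, Theorem 1 then excludes $\delta_n(\epsilon)<e^{-cn}$ for infinitely many $n$. This proves (a).

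Sufficiency in (b) follows from the first assertion of (a) by letting $\epsilon$ decrease slowly with $n$. For necessity, apply (3.1) and (3.2) with $s=p_+$ and $p>p_+$, and let $p\downarrow p_+$. ∎

If $\phi''(s)<0$ at the maximum point $s$, Taylor's formula gives $\Gamma(\epsilon)\sim\epsilon I(s)/|\phi''(s)|$ as $\epsilon\to0$.

**6. Exceptional counts.** Call $k$ *exceptional* for $\mathbf t$ if $R(\mathbf t,\boldsymbol\theta)>r$ for some $\boldsymbol\theta$ with $\sum\theta_i=k$. For $0<\epsilon<r$ and $n$ large, let $N_n(\epsilon)$ be the least number of exceptional counts of an $\epsilon$-solution. Since such a solution has $D_0>0$, (3.1) shows that $N_n(\epsilon)\ge1$. Put

$$\Delta(\epsilon)=\min\{|p-s(p)|:\phi(p)\le r-\epsilon\}.$$

THEOREM 4. *There are positive constants $C,C'$, depending only on $P_0,P_1,a,b$, such that the following hold for $0<\epsilon<r$.*

*(a) $\liminf N_n(\epsilon)\ge C/\Delta(\epsilon)$.*

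*(b) Under Condition II there is an integer $w\le C'/\Delta(\epsilon)$ such that, for all large $n$, some $\epsilon$-solution has exponentially small excess and satisfies*

$$R(\mathbf t,\boldsymbol\theta)<r\quad\text{whenever }\Big|\sum\theta_i-ns\Big|\ge w .$$

*In particular, $\limsup N_n(\epsilon)\le2C'/\Delta(\epsilon)$.*

*(c) If $f_1/f_0$ is bounded away from $0$ and $\infty$, and $N_n(\epsilon)$ is bounded as $n\to\infty$ for one such $\epsilon$, then Condition II holds.*

PROOF OF (a). Fix $p$ with $\Psi(p)>\epsilon$, and let $s=s(p)$. Regard the $\theta_j$ as independent, each equal to 1 with probability $s$. Given $x_j$, the probability that $\theta_j=1$ is $\pi(x_j)$, where $\pi=sf_1/f_s$. As $P_0,P_1$ are nondisjoint, $v=\int\pi(1-\pi)\,dP_s>0$.

If $\zeta=e^{\mathrm i\omega}\ne1$ is a $q$th root of unity, then $|\sin(\omega/2)|\ge2/q$, and

$$|1-\pi+\pi\zeta|=\{1-4\pi(1-\pi)\sin^2(\omega/2)\}^{1/2}\le1-8\pi(1-\pi)/q^2 .\tag{6.1}$$

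By (2.2), conditioning on $\theta_i$ and $\mathbf x^i$,

$$\sum_k\beta_k(s)D_k\zeta^k=\frac1n\sum_iE\Big[\zeta^{\theta_i}g_i(\theta_i\mid\mathbf x^i)\prod_{j\ne i}\{1-\pi(x_j)+\pi(x_j)\zeta\}\Big].$$

By (6.1) this has modulus at most $Me^{-8(n-1)v/q^2}$. For $\zeta=1$ it is nonpositive, by (2.3). Expanding the indicator of a residue class $\mathcal C$ modulo $q$ in roots of unity, we obtain

$$\sum_{k\in\mathcal C}\beta_k(s)D_k\le Me^{-8(n-1)v/q^2}.\tag{6.2}$$

Suppose $N=\liminf N_n(\epsilon)$ is finite, and take $q=N+1\le2N$. For infinitely many $n$, some $\epsilon$-solution has no exceptional count in one of the classes $\mathcal C$. All terms on the left of (6.2) are then nonnegative. One of them has $|k-np|\le q$, and so $D_k\ge\Psi(p)-\epsilon-o(1)$. Comparison with (3.2) gives

$$8v/q^2\le(p-s)^2/\{s(1-s)\}.$$

Thus $N\ge\{2vs(1-s)\}^{1/2}/|p-s|$. The numerator takes at most two values, and the infimum of the denominator is $\Delta(\epsilon)$. ∎

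PROOF OF (b). We first construct, for each fixed integer $w\ge2$, a decision function with positive gain outside the window $|k-ns|<w$.

Let $0<d<\min(s,1-s)$. The gain of $t_{s+d}$ is at least $Ad^\gamma$ at $s+d$ and is nonpositive at $s$. It therefore has slope $\sigma\ge Ad^{\gamma-1}$, and is everywhere at least $\sigma(\theta-s-d)$. The corresponding statement holds for $t_{s-d}$. By mixing one of these with $t^\circ$, we obtain for each real $\alpha$ with $|\alpha|\le Ad^{\gamma-1}$ a simple function $t^{[\alpha]}$ with

$$g_{t^{[\alpha]}}(\theta)\ge\alpha(\theta-s)-d|\alpha|.\tag{6.3}$$

Let $h=s+(f_1-f_0)/(I(s)f_s)$. This is the bounded unbiased estimator $h_s$ of [1], Section 4; by (2.4), $E_\theta h=\theta$. For $\zeta=e^{\mathrm i\omega}$ put

$$T_\omega(\mathbf x^i)=(\zeta-1)\int_0^1\prod_{j\ne i}\big[1+(\zeta-1)\{s+\tau(h(x_j)-s)\}\big]d\tau .$$

Taking expectations replaces each $h(x_j)$ by $\theta_j$. The rule for differentiating a product then gives, with $k=\sum\theta_i$,

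$$\sum_i(\theta_i-s)E_{\boldsymbol\theta}T_\omega(\mathbf x^i)=\zeta^k-(1-s+s\zeta)^n .\tag{6.4}$$

For real $u$ we have $|1+(\zeta-1)u|^2=1+u(u-1)|\zeta-1|^2$. Hence, with a constant $B>0$ depending only on $h$,

$$|T_\omega|\le2e^{Bn\omega^2/2}.\tag{6.5}$$

We combine the low frequencies by means of a band-limited function of the kind used in the Beurling–Selberg minorant problem (see [10]). Let $\Phi(y)=(1-y^2)(\sin y/y)^4$. It is nonpositive for $|y|\ge1$, integrable, and entire of exponential type 4. Its integral is $2\pi/3-\pi/2>0$. By the Paley–Wiener theorem,

$$\Phi(y)=\int_{-4}^4e^{\mathrm i\xi y}\hat\Phi(\xi)\,d\xi,$$

with $\hat\Phi$ continuous and $\hat\Phi(0)>0$. Put

$$\bar\Phi=\sum_k\beta_k(s)\Phi\Big(\frac{k-ns}w\Big)=\int_{-4}^4\big[e^{-\mathrm i\xi s/w}(1-s+se^{\mathrm i\xi/w})\big]^n\hat\Phi(\xi)\,d\xi .$$

Since $|\xi/w|\le2$, the bracket has modulus at most $e^{-c_1\xi^2}$ for some $c_1>0$. Substituting $\xi=y/\sqrt n$ and using dominated convergence, we find

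$$\sqrt n\,\bar\Phi\to w\hat\Phi(0)\Big\{\frac{2\pi}{s(1-s)}\Big\}^{1/2}>0.\tag{6.6}$$

Now define

$$T=-n\,\mathrm{Re}\int_{-4}^4e^{-\mathrm i\xi ns/w}\,T_{\xi/w}\,\hat\Phi(\xi)\,d\xi .$$

By (6.5), $|T|\le U=C_3ne^{8Bn/w^2}$ for a constant $C_3$. By (6.4),

$$\frac1n\sum_i(\theta_i-s)E_{\boldsymbol\theta}T(\mathbf x^i)=\bar\Phi-\Phi\Big(\frac{k-ns}w\Big),\tag{6.7}$$

which is at least $\bar\Phi$ when $|k-ns|\ge w$.

Take $d=\bar\Phi/(2U)$, which is positive for large $n$ and tends to zero. Let $\mathbf t''$ use $t^{[\alpha]}$ in the $i$th component, with $\alpha=Ad^{\gamma-1}T(\mathbf x^i)/U$. From (2.2), (6.3), (6.6) and (6.7), for large $n$ and $|k-ns|\ge w$,

$$D(\mathbf t'',\boldsymbol\theta)\ge\frac{Ad^{\gamma-1}}U(\bar\Phi-dU)=Ad^\gamma\ge e^{-9\gamma Bn/w^2}.\tag{6.8}$$

To finish, put $c=\Gamma(\epsilon)/2$. The proof of Theorem 3 supplies an $\epsilon'$-solution $\mathbf t'$, with $\epsilon'<\epsilon$ fixed, whose excess is at most $e^{-cn}$. Let $w\ge2$ be the least integer with $9\gamma B/w^2\le c/2$. Pinsker's inequality gives

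$$\Gamma(\epsilon)\ge\tfrac12\Delta(\epsilon)^2\Big(\int|f_1-f_0|\,d\mu\Big)^2,$$

so that $w\le C'/\Delta(\epsilon)$. Set

$$\mathbf t=(1-e^{-cn/4})\,\mathbf t'+e^{-cn/4}\,\mathbf t''.$$

For large $n$ this is an $\epsilon$-solution with excess at most $(M+1)e^{-cn/4}$. By (6.8), its gain outside the window is at least $e^{-3cn/4}-e^{-cn}>0$. The window contains at most $2w$ integers. ∎

PROOF OF (c). Suppose $N_n(\epsilon)<q$ for all large $n$. For each such $n$, choose an $\epsilon$-solution and a class $\mathcal C$ modulo $q$ containing none of its exceptional counts. Let the $\theta_j$ be independent with mean $u$, where $u$ ranges over a fixed compact neighborhood of $J$ in $(0,1)$.

The posterior probabilities $uf_1/f_u$ are now uniformly bounded away from 0 and 1. By (6.1), the conditional probability given $\mathbf x^i$ that $\sum_{j\ne i}\theta_j$ lies in any given class differs from $1/q$ by a uniformly exponentially small amount. By Bayes' formula there is therefore a $c_0>0$ such that, for large $n$,

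$$u_i=\Pr\Big[\theta_i=1\ \Big|\ \mathbf x^i,\ \sum\theta_j\in\mathcal C\Big]$$

lies within $d_n=e^{-c_0n}$ of $u$. Since $g_i$ is affine and bounded above by $\Psi$,

$$\sum_{k\in\mathcal C}\beta_k(u)D_k=\frac1n\sum_iE\Big[g_i(u_i\mid\mathbf x^i);\ \sum\theta_j\in\mathcal C\Big]\le\max_{|p-u|\le d_n}\Psi(p).$$

The terms on the left are nonnegative, and the one with $k<q$ has $D_k\ge r-\epsilon-o(1)$. The left side is thus at least $e^{-C_0n}$, for a constant $C_0\ge c_0$.

For any $s$ in $J$, take $u=s\pm d_n$. We obtain $\Psi(s\pm2e^{-c_0n})\ge e^{-C_0n}$ for all large $n$. Since $\Psi$ is monotone on each side of $s$, Condition II follows with $\gamma=C_0/c_0$. ∎

Thus the least number of exceptional counts, for large $n$, is of order $\epsilon^{-1/2}$ when $\phi''(s)<0$. It is of order $\epsilon^{-1}$ when both one-sided derivatives of $\phi$ at $s$ are nonzero.

**7. Other component problems.** The proof of Lemma 3 does not use the number of states or the constancy of the risk of $t^\circ$. Let $\theta$ now range over a compact metric space, with $P_\theta$ continuous in total variation. Let the loss lie in $[0,M]$ and be continuous in $\theta$, uniformly in the action. Let $t^\circ$ be *any* simple randomized decision function, and measure gains from it:

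$$D(\mathbf t,\boldsymbol\theta)=R(t^\circ,\boldsymbol\theta)-R(\mathbf t,\boldsymbol\theta).$$

For a prior $G$ put $P_G=\int P_\theta\,dG$, $g_t(G)=\int g_t\,dG$, and $\Psi(G)=\sup_tg_t(G)$. The priors form a weakly compact convex set. On it $\Psi$ is convex, and it is continuous because the $g_t$ are equicontinuous. Define

$$J=\{H:\Psi(H)=0\},\qquad K(G)=\inf_{H\in J}KL(P_G,P_H),$$

with $K=\infty$ if $J$ is empty. Thus $J$ is the set of priors for which $t^\circ$ is Bayes. Let $G_{\boldsymbol\theta}$ be the empirical distribution of $\boldsymbol\theta$. An asymptotic solution is now a sequence with $D(\mathbf t^*,\boldsymbol\theta)\ge\Psi(G_{\boldsymbol\theta})-o(1)$ uniformly.

THEOREM 5. *Let $c>0$, and make the assumptions of this section.*

*(a) Suppose an asymptotic solution $\mathbf t^*$ exists, and let $\mathcal G$ be a closed set of priors on which $K>c$. Then, for some $\rho>0$ and all large $n$, there is a $\mathbf t$ with $D(\mathbf t,\boldsymbol\theta)\ge-e^{-cn}$ for every $\boldsymbol\theta$, and $R(\mathbf t,\boldsymbol\theta)\le R(\mathbf t^*,\boldsymbol\theta)+e^{-\rho n}$ whenever $G_{\boldsymbol\theta}\in\mathcal G$.*

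*(b) Suppose $D(\mathbf t,\boldsymbol\theta)\ge-e^{-cn}$ for every $\boldsymbol\theta$ and all large $n$. If $H\in J$ and $KL(P_G,P_H)<c$, then*

$$\limsup\int D(\mathbf t,\boldsymbol\theta)\,dG^n\le\lim_{\lambda\downarrow0}\lambda^{-1}\Psi((1-\lambda)H+\lambda G).$$

PROOF. We use the minimax theorem [11] twice, in the following form. If a real function is convex and continuous in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set, then the minimum over the first and the supremum over the second may be interchanged.

Fix $G$ in $\mathcal G$. We first find $\ell$, with bounded logarithm, such that

$$\int\log\ell\,dP_G>c,\qquad\int\ell\,dP_H<1\quad\text{for all }H\in J.\tag{7.1}$$

This step is a bounded form of the duality between e-values and reverse information projections [12]. If $J$ is empty, a large constant will do. Otherwise apply the minimax theorem to the variational formula

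$$KL(P_G,P_H)=\sup_{\psi\text{ bounded}}\Big\{\int\psi\,dP_G-\int e^\psi\,dP_H+1\Big\}.$$

It yields a $\psi$ with $\int\psi\,dP_G-z+1>c$, where $z=\max_{H\in J}\int e^\psi dP_H$. Since $\log z\le z-1$, the function $\ell=e^{\psi-\eta}/z$ satisfies (7.1) for small $\eta>0$.

On the compact set of $H$ with $\int\ell\,dP_H\ge1$, the function $\Psi$ is bounded away from zero. Hence for small $\kappa>0$, the minimum being over all priors,

$$\min_H\sup_t\Big\{g_t(H)-\kappa\Big(\int\ell\,dP_H-1\Big)\Big\}>0 .$$

Interchanging minimum and supremum shows that $\ell$ is profitable.

The first inequality of (7.1) persists in a neighborhood of $G$, and finitely many such neighborhoods cover $\mathcal G$. By compactness, the resulting $\ell_1,\dots,\ell_m$ and some $\eta>0$ give $\Lambda(\boldsymbol\theta)\ge c+8\eta$ whenever $G_{\boldsymbol\theta}\in\mathcal G$. Lemma 3 proves (a).

For (b), the analogue of (2.3) shows that $Z_i=\{g_i(H\mid\mathbf x^i)<-\eta\}$ has $P_H^{n-1}$-measure at most $ne^{-cn}/\eta$. Let $KL(P_G,P_H)<c'<c$, and let $L=\log(dP_G^{n-1}/dP_H^{n-1})$. By the law of large numbers,

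$$P_G^{n-1}(Z_i)\le P_G^{n-1}(L>c'n)+ne^{(c'-c)n}/\eta\to0,$$

uniformly in $i$. Outside $Z_i$, (3.4) holds with $H,G$ in place of $s,p$. Substitute in (2.3) for the prior $G$ and pass to the limit as before. ∎

For example, consider estimating normal means of unit variance under squared error, with means and estimates confined to a compact interval. Asymptotic solutions exist [13]. Let $t^\circ$ be the posterior mean for a prior $H$. The posterior mean determines $P_H$ by Tweedie's formula, so $K(G)=KL(P_G,P_H)$.

If $g_\lambda$ is the gain of the posterior mean for $(1-\lambda)H+\lambda G$, then $\Psi((1-\lambda)H+\lambda G)\le\lambda g_\lambda(G)$. By bounded convergence $g_\lambda(G)\to0$. The limit in (b) is therefore zero, and the threshold $K(G)=c$ is again sharp.

**8. Admissibility.** We return to two distributions. The set of risk functions is a compact subset of a finite-dimensional space, by weak* compactness of the decision functions. Every decision function can therefore be replaced by an admissible one whose risk is nowhere larger. Hence the decision functions of Theorems 2, 3 and 4(b) may all be taken admissible. Admissible asymptotic solutions, without these restrictions on the excess, were obtained in [14].

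Under Condition II the admissibility of $t^\circ$ thus rests on very little of the parameter space. Once a bounded number of counts near $ns$ is removed, $t^\circ$ is strictly dominated, for all large $n$, by a decision function whose risk nowhere exceeds the envelope by more than $\epsilon$. We have not determined the exact exponent of $\delta_n(\epsilon)$ when Condition I fails, nor the best constants in Theorem 4.

## REFERENCES

[1] J. F. HANNAN AND H. ROBBINS, "Asymptotic solutions of the compound decision problem for two completely specified distributions," *Ann. Math. Stat.*, Vol. 26 (1955), pp. 37–51.

[2] H. ROBBINS, "Asymptotically subminimax solutions of compound statistical decision problems," *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951, pp. 131–148.

[3] J. F. HANNAN AND J. R. VAN RYZIN, "Rate of convergence in the compound decision problem for two completely specified distributions," *Ann. Math. Stat.*, Vol. 36 (1965), pp. 1743–1752.

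[4] J. L. HODGES AND E. L. LEHMANN, "The use of previous experience in reaching statistical decisions," *Ann. Math. Stat.*, Vol. 23 (1952), pp. 396–407.

[5] R. KOENKER AND J. GU, "A note on robustifying empirical Bayes," arXiv:2603.00704.

[6] M. KAPRALOV AND R. PANIGRAHY, "Prediction strategies without loss," *Advances in Neural Information Processing Systems*, Vol. 24 (2011), pp. 828–836.

[7] L. D. BROWN AND M. G. LOW, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, Vol. 24 (1996), pp. 2524–2535.

[8] W. HOEFFDING, "Some incomplete and boundedly complete families of distributions," *Ann. Statist.*, Vol. 5 (1977), pp. 278–291.

[9] "Leave-one-out testing by betting," arXiv:2612.40567.

[10] J. D. VAALER, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, Vol. 12 (1985), pp. 183–216.

[11] K. FAN, "Minimax theorems," *Proc. Nat. Acad. Sci. U.S.A.*, Vol. 39 (1953), pp. 42–47.

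[12] P. GRÜNWALD, R. DE HEIDE AND W. M. KOOLEN, "Safe testing," *J. Roy. Statist. Soc. Ser. B*, Vol. 86 (2024), pp. 1091–1128.

[13] W. JIANG AND C.-H. ZHANG, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, Vol. 37 (2009), pp. 1647–1684.

[14] D. C. GILLILAND, J. HANNAN AND J. S. HUANG, "Asymptotic solutions to the two state component compound decision problem, Bayes versus diffuse priors on proportions," *Ann. Statist.*, Vol. 4 (1976), pp. 1101–1112.
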